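# A Short Proof of Ziv's Prediction Bound for Each Source, and Its Failure as a Uniform Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In "An efficient universal prediction algorithm for unknown sources with limited training data" [1], J. Ziv proposed predicting a letter by a vote among the letters that followed earlier copies of the longest recurring suffix. His main theorem says that this does almost as well as the best predictor that knows the source and sees that suffix. It does not say whether its constants may depend on the source.

If they may, we give a short proof, for the same algorithm, with a smaller remainder and without the hypotheses on entropy and order. If they may not, as the non-asymptotic interpretation in [1] requires, we show that the theorem is false and that no other algorithm satisfies it. We then prove a uniform substitute for all stationary sources, using a different predictor and Ziv's independent-training benchmark.

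## 1 Introduction

Let $(X_t)$ be a stationary source over an alphabet of $A$ letters. Write $P(w)$ for the probability of a word $w$ and $|w|$ for its length. The task is to predict $X_1$ from $X_{-N}^0$. Throughout,

$$N=(1+T^5)\,n$$

for integers $n\ge1$ and $T\ge2$. In the notation of [1], $n=\hat N$, $T=T_2$ and $T^2=T_1$. The symbol $\log$ denotes the binary logarithm.

Let $W$ be the longest suffix of $X_{-n}^0$ that has an earlier, possibly overlapping, copy in $X_{-n}^0$. It may be empty. The benchmark is

$$R=\min_f\Pr[X_1\ne f(W)],$$

where $f$ may depend on the source. Theorem 1 of [1] asserts that the output $\hat X$ of the algorithm recalled in Section 3 satisfies

$$\Pr[X_1\ne\hat X]\le R+O\!\left(\frac1T\right)+O\!\left(\frac{T\log N}{n^{\delta}}\right). \tag{1}$$

The source is assumed to be ergodic and Markov of order $K=O(n^{1/3-3\delta})$, where $0\le\delta\le1/9$. It must also be *admissible*, with some parameter $H>0$. Two conditions in [1] serve this purpose:

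- $\Pr[P(X_{-\ell}^0)\ge2^{-H\ell}]\le T^{-2}$ for some $\ell\le(5/H)\log N$.
- The longest suffix that recurs in $X_{-N}^0$, or occurs in an independent sequence of that length, has more than $(5/H)\log N$ letters with probability at most $2T^2/(HN)+2/T^2$.

There are two ways to read (1), and we settle both.

*Constants depending on the source.* Then (1) is true. Theorem 1 below proves it for every stationary ergodic Markov source.

*Constants depending only on $A$, $H$ and $\delta$.* This is the stronger reading, and the one needed to let $K$ grow with $N$, as [1] intends. **We do not prove (1) in this sense, because it is false.** Theorem 2 refutes it for every predictor, using sources that meet both conditions above. Theorem 3 gives a true uniform statement.

We work from the version of [1] dated April 27, 2002. Ziv later published a correction [2], whose text we have not seen and about which we make no claim. We know of no other proof of (1). Jacquet, Szpankowski and Apostol [3] analyze a related pattern-matching predictor under mixing assumptions. The work closest to Theorem 3 is that of Ziv and Merhav [4], who compete with context trees of $S$ leaves at an excess error of $O((S/N)^{1/3})$. Han, Jana and Wu [5] study the prediction of Markov chains without mixing assumptions, under logarithmic loss.

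## 2 Main Results

For a stationary ergodic Markov source of order $K\ge1$, a *state* is a word of length $K$ and positive probability. The states $S_t=X_{t-K+1}^t$ form an irreducible chain. Put $\psi=1/\min_sP(s)$.

If an event $B$ is determined by $X_{-\infty}^t$ and an event $G$ by $X_t^\infty$, then

$$\Pr(B\cap G)=\sum_s\Pr(B,\,S_t=s)\Pr(G\mid S_t=s)\le\psi\Pr(B)\Pr(G). \tag{2}$$

**Lemma 1.**

1. *For any stationary source and $1\le k\le n$, let $d_k$ be the number of distinct words of length $k$ in $X_{-n}^0$. Then*
$$\Pr[\,|W|<k\,]\le\frac{E\,d_k}{n-k+2}.$$

2. *For a Markov source as above and $0<\theta<1$,*
$$\Pr[P(W)\le\theta]\le\psi n\theta.$$

3. *For such a source there is a constant $D$ with the following property. If $|w|\ge K$ and $P(w)>0$, the expected number of letters of $X_1,X_2,\dots$ needed to complete a copy of $w$ is at most $|w|+D/P(w)$.*

The uniform result uses a second benchmark. Let $Y$ be an independent sequence of $n+1$ letters from the same source. Let $V$ be the shortest suffix of $X_{-\infty}^0$ that does not occur in $Y$, and put

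$$R^*=\min_f\Pr[X_1\ne f(V,Y)].$$

This is the mean of the quantity in Eq. (4) of [1], at training length $n$.

**Lemma 2.** *For every integer $u\ge1$ there is a set $\mathcal F$ of prediction rules, each reading the last $n+2$ letters, such that*

$$\ln|\mathcal F|\le(u+A+1)(n+1)\ln(A+1)$$

*and, for every stationary source, some rule in $\mathcal F$ has error probability at most $R^*+A/u$.*

Both lemmas are proved in the Appendix.

**Discussion:**

1. The argument in [1] tries to make the training data nearly independent of the present. Inequality (2) replaces that step. We apply it only to events that are already unlikely, so losing the factor $\psi$ is harmless.

2. Part 1 of Lemma 1 is the counting argument behind Kac's lemma [6]. Part 2 is a recurrence estimate of the kind studied by Wyner and Ziv [7]. Its proof treats overlapping and disjoint copies together, so no bound on $|W|$ is needed.

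3. The tree of contexts $V$ can have of the order of $n^2$ leaves, so the bound of [4] does not suffice for it. Lemma 2 shows that $O(n)$ symbols nevertheless describe a nearly optimal rule.

## 3 Universal Prediction Algorithms

Divide the times $-N,\dots,-n-1$ into $T$ consecutive blocks of length $T^4n$. Ziv's algorithm is as follows.

1. Find $W$.
2. In each block containing $W$, locate the earliest copy. The letter after that copy is the block's vote.
3. Output a letter $\hat X$ with the most votes.

Ties, and the case of empty $W$, are resolved arbitrarily. We read "first instant" in [1] as "earliest", and shift its block index by one so that all blocks lie within the data.

**Theorem 1.** *For every stationary ergodic Markov source there is a constant $C$ such that, for all $n$ and $T$,*

$$\Pr[X_1\ne\hat X]\le R_\infty+\frac CT+\frac Cn,$$

*where $R_\infty=E[1-\max_aP(a\mid S_0)]$ is the least error attainable from the infinite past. Since $R_\infty\le R$, inequality (1) holds with constants depending on the source.*

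**Theorem 2.** *Let $p$ be a sufficiently large integer, $T=p$ and $n=12p\,4^p$. For every predictor $g$ on a four-letter alphabet, randomized or not, there is a stationary Markov source such that*

$$\Pr[X_1\ne g(X_{-N}^0)]\ge R+\frac1{1000}.$$

*The source has order $2p\le\log n$ and positive transition probabilities, and it is admissible with $H=1/2$.*

For each fixed $0<\delta<1/9$, these sources satisfy the order condition, while $1/T$ and $T\log N/n^\delta$ tend to zero as $p\to\infty$. Thus no predictor satisfies (1) uniformly.

For the uniform substitute, take $\mathcal F$ from Lemma 2 with $u=\lceil T^{5/3}\rceil$. Put $M=N-n$ and $\lambda=\sqrt{8\ln|\mathcal F|/M}$.

1. Draw $J$ uniformly from $\{0,\dots,M-1\}$.
2. For each $g\in\mathcal F$, count its errors $e(g)$ in predicting the last $J$ observed letters.
3. Draw $g$ with probability proportional to $\exp(-\lambda e(g))$, and output its prediction $\tilde X$ of $X_1$.

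These steps read only $X_{-N}^0$.

**Theorem 3.** *For every stationary source and all $n$ and $T$,*

$$\Pr[X_1\ne\tilde X]\le R^*+\frac{A+\sqrt{(A+3)\ln(A+1)}}{T^{5/3}}.$$

**Discussion:**

1. Theorem 3 needs no assumption on order, entropy or mixing. Its predictor is randomized, and we do not claim that it is computationally efficient. It combines exponential weighting [8] with the standard averaging over sample lengths, used for example in [5].

2. Part 1 of Lemma 1 in [1] asserts that $R^*\le R+O(n^{-\delta}\log n)+2/T^2$. On any class of sources where this holds uniformly, Theorem 3 gives (1) for $\tilde X$ with uniform constants. By Theorem 2, the comparison cannot hold uniformly over all admissible sources.

3. One could instead read the benchmark of [1] as the mean of $1-\max_aP(a\mid w)$ evaluated at $w=W$. Theorems 1 and 2 remain true. This quantity is at least $R_\infty-\Pr[\,|W|<K\,]$, and it also obeys (4) below.

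## Appendix

### Proof of Lemma 1

*Part 1.* There are $n-k+2$ windows of length $k$ in $X_{-n}^0$. Call a window new if it differs from all earlier ones. Exactly $d_k$ windows are new, and the last is new exactly when $|W|<k$. By stationarity, each window is at least as likely to be new as the last, since it has no more predecessors. Sum over the windows.

*Part 2.* If $P(W)\le\theta$, then $W$ is nonempty and has a copy ending at some time $-j$ with $1\le j\le n$. Fix $j$ and write $z=X_{-j+1}^0$. The match at shift $j$ makes $W$ a suffix of the periodic sequence $\cdots zzz$.

Let $v(z)$ be the shortest suffix of $\cdots zzz$ with probability at most $\theta$, discarding those $z$ for which there is none. Then $v(z)$ is a suffix of $W$, so a copy of $v(z)$ ends at time $-j$ and is followed by $z$. By (2), the probability of this is at most

$$\sum_{|z|=j}\psi\,P(v(z))\,P(z)\le\psi\theta.$$

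Sum over $j$.

*Part 3.* Put $r=A^K$. If each state has only one possible next letter, the source has period at most $r$, and $D=r$ works.

Otherwise, by irreducibility, every state has at least two possible continuations of length $r$. So there is $\gamma>0$ such that no continuation of length $r$ has conditional probability above $1-\gamma$. From any state, the expected time to depart from any prescribed sequence is therefore at most $r/\gamma$.

Read $K$ letters and then proceed in rounds. In each round, wait until the state equals the first $K$ letters of $w$, and read on until $w$ is completed or a letter disagrees with it. Let $h$ be the largest expected hitting time between states. Given the past, a round has expected length at most $D=h+r/\gamma$ and succeeds with probability at least $P(w)$. The expected total is at most

$$K+D\sum_{i\ge0}(1-P(w))^i=K+D/P(w).\qquad\blacksquare$$

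### Proof of Theorem 1

By enlarging $C$, we may assume $n\ge2K$. Call a word $w$ *good* if $K\le|w|\le n$ and $P(w)>1/(nT)$. Parts 1 and 2 of Lemma 1 give

$$\Pr[W\text{ is not good}]\le\frac{2A^K}{n}+\frac\psi T. \tag{3}$$

Fix a good $w$ and run the vote with $w$ in place of $W$. Let $B_w$ be the event that a letter not maximizing $P(\cdot\mid w)$ wins or ties for first place. This event is determined by $X_{-N}^{-n}$.

By part 3 and Markov's inequality, the probability that some block casts no vote is at most

$$T\cdot\frac{n+DnT}{T^4n}\le\frac{1+D}{T^2}.$$

The end of the earliest copy in a block is a stopping time. At that time the earlier blocks' votes are known, and the next letter has law $P(\cdot\mid w)$. (This observation is standard; see, e.g., [9].) Conditioning successively,

$$\Pr[\text{all blocks vote, with votes }c_1,\dots,c_T]\le\prod_{j=1}^TP(c_j\mid w).$$

Let $\Delta$ be the least positive value of $\max_bP(b\mid s)-P(a\mid s)$ over states $s$ and letters $a$, or $1$ if there is none. For $T$ independent votes, Hoeffding's inequality shows that a given nonoptimal letter gets at least as many votes as a given optimal one with probability at most $e^{-T\Delta^2/2}$. Hence

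$$\Pr(B_w)\le q:=\frac{1+D}{T^2}+Ae^{-T\Delta^2/2}.$$

The event $\{W=w\}$ is determined by $X_{-n}^0$, so (2) gives

$$\sum_{w\text{ good}}\Pr(B_w,\,W=w)\le\psi q.$$

Outside these events and the event in (3), $\hat X$ maximizes $P(\cdot\mid W)=P(\cdot\mid S_0)$, which is the law of $X_1$ given the whole past. Therefore

$$\Pr[X_1\ne\hat X]\le R_\infty+\frac{2A^K}n+\frac\psi T+\psi q.$$

Since $q=O(1/T)$, the theorem follows. $\blacksquare$

### Proof of Theorem 2

We construct a source whose current state has usually occurred recently, but only a bounded number of times in the entire record. We then choose its transition table at random, as in Assouad's method [10].

Put $k=2p$ and $\eta=1/250$, so that $n=12p\,2^k$. All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform in the table $\phi$ below.

*The sources.* A letter is a pair of bits $X_t=(a_t,b_t)$. Put $\Gamma_t=(a_{t-p+1}^t,\,b_{t-k+2}^t)$. For a table $\phi:\{0,1\}^{p+k-1}\to\{0,1\}$, let

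$$a_{t+1}=a_{t-p+1}\oplus\xi_{t+1},\qquad b_{t+1}=b_{t-k+1}\oplus\phi(\Gamma_t)\oplus\zeta_{t+1}.$$

The noise bits are independent, with $\Pr[\xi_t=1]=1/n$ and $\Pr[\zeta_t=1]=\frac12-\eta$. This defines a Markov source of order $k$ with positive transition probabilities, so it has a unique stationary law.

The process $a$ does not depend on $\phi$, and $a_{t-p+1}^t$ is uniform. For fixed $a$ and $\zeta$, each step permutes the possible words $b_{t-k+1}^t$. In the stationary law this word is therefore uniform, even given $a$. In particular, the law of $k$ consecutive letters does not depend on $\phi$.

Every letter has conditional probability at most $3/5<2^{-1/2}$ given the past. This gives the first admissibility condition with $H=1/2$. It also bounds the probability of a match of length $\ell$ at any given shift by $2^{-\ell/2}$, whether the match is in the same sequence or an independent one. A match longer than $10\log N$ thus has probability at most $(N+1)N^{-5}$, which gives the second condition.

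*The benchmark.* Let $F$ count the times $t\in(-n,0]$ with $\xi_t=1$, so that $EF=1$. Between these times the window of the last $p$ bits of $a$ merely rotates. Hence $a_{-n}^0$ contains at most $p(F+1)$ distinct words of length $p$.

At most $pF$ windows of length $k$ have such a time among their last $p$ positions. The others form at most $F+1$ runs, on each of which $a$ has period $p$. Hence $a_{-n}^0$ contains at most $p(2F+1)$ distinct words of length $k$.

It follows that $E\,d_p\le2p\,2^p$ and $E\,d_k\le3p\,2^k$. By part 1 of Lemma 1,

$$\Pr[\,|W|<p\,]=o(1),\qquad\Pr[\,|W|<k\,]\le\tfrac14+o(1).$$

When $|W|\ge k$, predict as though $\xi_1=\zeta_1=0$. When $p\le|W|<k$, predict $a_1=a_{1-p}$ and toss a coin for $b_1$. Randomization cannot beat the minimum defining $R$, so for every $\phi$,

$$R\le\tfrac12-\tfrac34\eta+o(1). \tag{4}$$

*The number of relevant observations.* Let

$$\nu=\#\{1\le j\le N-k+1:\ \Gamma_{-j}=\Gamma_0\}.$$

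We claim that

$$E\nu\le48+o(1). \tag{5}$$

Let $\alpha_j$ be the probability that the $a$-parts of $\Gamma_{-j}$ and $\Gamma_0$ agree. Let $\beta_j$ be the largest conditional probability, given $a$, that their $b$-parts agree. Then $E\nu\le\sum_{j\le N}\alpha_j\beta_j$.

The $a$-part of $\Gamma_0$ is obtained from that of $\Gamma_{-j}$, which is uniform, by rotating $j$ places and adding independent noise. If $p\nmid j$, then for each value of the noise at most $2^{\gcd(j,p)}\le2^{p/2}$ words are left unchanged. So $\alpha_j\le2^{-p/2}\le(3/4)^p$. If $j=ip$, then

$$\alpha_j=\left(\frac{1+(1-2/n)^i}{2}\right)^p.$$

This is at most $e^{-ip/(2n)}$ for $i\le n/2$, and at most $(3/4)^p$ otherwise. Consequently

$$\sum_{j\le N}\alpha_j\le\frac{2n}p+N(3/4)^p=(2+o(1))\frac np.$$

Revealing the bits of $b$ in order shows that $\beta_j\le(3/5)^{k-1}$. The shifts $j<(3/2)^k$ therefore contribute $o(1)$ to $E\nu$.

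For the remaining shifts, condition on $a$. In $k$ steps, any $k$-bit window of $b$ moves to any other with probability at least $(2/5)^k=(4/5)^k2^{-k}$. These transitions preserve the uniform law, so every $k$ steps contract the total variation distance from it by the factor $1-(4/5)^k$. For $j\ge(3/2)^k$ this gives

$$\beta_j\le2^{1-k}+\bigl(1-(4/5)^k\bigr)^{\lfloor j/k\rfloor}=(2+o(1))2^{-k}.$$

Thus $E\nu\le4n/(p2^k)+o(1)$, which is (5).

*The error of an arbitrary predictor.* Choose the entries of $\phi$ by independent fair coins. The likelihood of $X_{-N}^0$ is a factor free of $\phi$ times a product of transition probabilities. Each of these involves one entry of $\phi$, and exactly $\nu$ involve $\phi(\Gamma_0)$.

The posterior odds on that entry therefore lie between $\kappa^{-\nu}$ and $\kappa^\nu$, where $\kappa=(1+2\eta)/(1-2\eta)$. Its two posterior probabilities differ by at most

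$$\frac{\kappa^\nu-1}{\kappa^\nu+1}=\tanh(\nu\operatorname{artanh}2\eta)\le2\eta\nu,$$

by subadditivity of $\tanh$ on $[0,\infty)$. Given the data, each value of $b_1$ thus has probability at most $\frac12+2\eta^2\nu$.

By (5), the error of $g$ averaged over $\phi$ is at least $\frac12-96\eta^2-o(1)$. Some $\phi$ gives at least this error. For that source, (4) shows that the error exceeds $R$ by at least

$$\tfrac34\eta-96\eta^2-o(1)=0.001464-o(1).\qquad\blacksquare$$

### Proof of Lemma 2

Put $m=n+1$. Given a word $y=y_1^m$, call a word a *leaf* if it does not occur in $y$ but does once its first letter is deleted. Every word of length $m+1$ has exactly one leaf as a suffix, so the leaf probabilities sum to $1$. Since $Y$ is independent of $X$, there are a word $y$ and a labeling of its leaves by predicted letters with error probability at most $R^*$.

Write each leaf as $b\,y_s^i$, where $y_s^i$ is the leftmost occurrence of that word in $y$. For the empty word take $s=1$ and $i=0$. Group the leaves by the pair $(b,s)$, which gives at most $Am$ groups.

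If $b\,y_s^i$ lies in a group and $i<m$, then $b\,y_s^{i+1}$ lies in the same group. Indeed, it is still absent from $y$, and $y_s^{i+1}$ is still leftmost. (A similar persistence underlies on-line suffix tree construction [11].) So each nonempty group is a chain $v_1,v_2,\dots$ in which each word extends the previous one by the next letter of $y$. In particular, $P(v_1)\ge P(v_2)\ge\cdots$.

Call a leaf *heavy* if its probability exceeds $1/(um)$. There are fewer than $um$ heavy leaves, and they form initial segments of the chains. Keep their labels. At every other leaf, predict the letter that continues its chain, or a fixed letter if the chain ends there.

A relabeled leaf $v_i$ contributes $P(v_i)-P(v_{i+1})$ to the error, or at most $P(v_i)$ if it is last. These terms telescope to at most $1/(um)$ per chain. The new rule thus has error at most $R^*+A/u$.

To describe the rule, write $y$. Then, for each of the $Am$ pairs $(b,s)$ in turn, write the labels of its heavy leaves followed by a comma. After padding with commas, this is a string of $(u+A+1)m$ symbols from an alphabet of size $A+1$. Let $\mathcal F$ consist of all rules having such a description. $\blacksquare$

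### Proof of Theorem 3

Let $\ell_i(g)$ be the indicator that $g$ errs on $X_i$, and put

$$Z_i=\sum_{g\in\mathcal F}\exp\Bigl(-\lambda\sum_{t=1}^i\ell_t(g)\Bigr).$$

Let $\bar\ell_i$ be the average of $\ell_i(g)$ with weights proportional to the terms of $Z_{i-1}$. Hoeffding's lemma states that $\ln Ee^{-\lambda U}\le-\lambda EU+\lambda^2/8$ for a random variable $U\in[0,1]$. Hence

$$\ln(Z_i/Z_{i-1})\le-\lambda\bar\ell_i+\lambda^2/8.$$

Sum over $i\le M$, use $Z_0=|\mathcal F|$, and bound $Z_M$ below by one of its terms. For every $g\in\mathcal F$ we get

$$\frac1M\sum_{i=1}^M\bar\ell_i\le\frac1M\sum_{i=1}^M\ell_i(g)+\sqrt{\frac{\ln|\mathcal F|}{2M}}.$$

By stationarity, $E\bar\ell_i=\Pr[X_1\ne\tilde X\mid J=i-1]$. Take expectations, choose $g$ by Lemma 2, and use $2M\ge T^5(n+1)$:

$$\Pr[X_1\ne\tilde X]\le R^*+\frac Au+\sqrt{\frac{(u+A+1)\ln(A+1)}{T^5}}.$$

Finally, $u\ge T^{5/3}$ and $u+A+1\le(A+3)T^{5/3}$. $\blacksquare$

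## Concluding Remarks

One step at which the uniform argument of [1] fails is its Lemma A1, which derives mixing from the order alone. For two segments at distance $d$, it bounds by $(1-\epsilon)^{d/K-1}$ the chance that their joint probability is at most $1-\epsilon$ times the product of their probabilities.

Take a symmetric binary first-order chain with correlation $1/2$ at lag $d$, paired with independent fair bits to make it admissible. With probability $1/4$ the chain takes different values at the two ends of the gap, and the ratio of joint to product probability is then $1/2$. For $\epsilon=1/2$, the asserted bound is $2^{1-d}$, which is smaller than $1/4$ once $d\ge4$.

For a fixed source, (2) makes such a mixing estimate unnecessary. Over the whole admissible class, Theorem 2 shows that either the benchmark or the hypotheses must change.
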